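# Self-training Can Trade the Bayes Classifier for a Spurious Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wei, Kumar and Ma proved that self-training on unlabeled target data removes spurious features if the source classifier is accurate enough. For two Gaussian classes whose signal covariance has condition number $\kappa$, their hypotheses require error $e^{-\Omega(\kappa)}$. Later work showed that a constant error suffices for isotropic mixtures. We determine the requirement for general covariance: it is $\Theta(\kappa^{-1/2})$. We construct a target with Bayes error below $17/\sqrt\kappa$ on which self-training, started arbitrarily close to the Bayes classifier, converges to a classifier that uses only the spurious feature. This one target defeats every loss that rewards confidence, under every schedule of temperatures, confidence thresholds and small steps. For each such loss, every local minimum on every sphere has accuracy $1/2$. Conversely, the original algorithm with a large enough radius succeeds from error $c/\sqrt\kappa$, whatever the covariance of the spurious features. For a scalar signal, the exact accuracy threshold is $\Phi(1)\approx84.13\%$.

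## 1 Introduction

A classifier trained on one domain may rely on features that say nothing about the label in another. Self-training tries to repair this without target labels, by making the classifier more confident in its own predictions. Chen, Wei, Kumar and Ma [1] showed that the repair works for linear models. If the spurious features are Gaussian and independent of the signal and the label in the target, entropy minimization started from a good source classifier drives their weights to zero.

How good must the source classifier be? For Gaussian classes, the guarantee in [1] needs an error that is exponentially small in the condition number $\kappa$ of the signal covariance. The failure examples in [1] need a classifier that gets no signal from some of the data. For isotropic mixtures, an absolute constant error is enough [3]. One might therefore expect that a better analysis, or a better loss, would give a constant in general.

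We show that it cannot. There are two Gaussian classes with arbitrarily small Bayes error on which every form of small-step, confidence-seeking gradient training leaves the Bayes classifier and ends at a spurious feature. The failure occurs with unlimited unlabeled data, and the Bayes classifier belongs to the model class.

The difficulty is that one example must defeat all losses, including sequences of losses chosen with knowledge of the target. Ruling out good local minima is not enough, because a changing loss might keep the iterates moving among good classifiers. We reduce all losses to one inequality, and then build a family of half-spaces whose boundaries can be crossed in only one direction.

Our main result (Theorem 3.1) is such an example with Bayes error $O(\kappa^{-1/2})$. Theorem 3.2 shows that this is optimal up to a constant factor. For Gaussian classes, the requirement in [1] can thus be improved from exponential to $\kappa^{-1/2}$, and no further. Theorem 3.3 gives the exact threshold in the scalar-signal setting of [1, Theorem 3.2].

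### 1.1 Related Work

**Guarantees for self-training.** Our model and baseline algorithm come from [1]. Kumar et al. [2] study isotropic Gaussian classes under gradual shift. Frei et al. [3] prove convergence to the Bayes classifier from constant error for rotationally symmetric noise. Wang and Wibisono [4] compare pseudo-labeling losses on isotropic Gaussians. The gradient formula in Lemma 4.1 is a standard Gaussian computation, whose isotropic form appears in [4].

**Failures of self-training.** The closest negative result is by Garg et al. [5]. They prove collapse to spurious features for the exponential loss, from a source classifier that is already weak. Press et al. [6, 7] observe experimentally that prolonged entropy minimization degrades accuracy, including in a two-dimensional linear example. Oymak and Gulcu [8] relate regularized self-training to power iteration. Wu et al. [9] show that repeated self-training in overparameterized regression forgets low-variance signal. A drift toward high variance also drives our example. We know of no earlier result giving collapse from near the Bayes classifier for all losses, or the dependence of the accuracy threshold on $\kappa$.

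**Clustering stretched mixtures.** Ill-conditioned Gaussian mixtures can be clustered by other methods [10, 11], including losses that penalize large logits. Our lower bound concerns confidence-seeking training and is not information-theoretic.

## 2 Setup

**Model.** In the target, $y$ is uniform on $\{\pm1\}$ and $x=(x_1,x_2)\in\mathbb R^{d_1+d_2}$. The signal is $x_1\sim\mathcal N(y\gamma,\Sigma_1)$. The spurious feature $x_2\sim\mathcal N(0,\Sigma_2)$ is independent of $(x_1,y)$. We assume $I\preceq\Sigma_1\preceq\kappa I$ and $\Sigma_2\succ0$, and put $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. For $w=(w_1,w_2)\neq0$, let
$$\mu(w)=\gamma^\top w_1,\qquad \sigma(w)=\sqrt{w^\top\Sigma w},\qquad z(w)=\mu(w)/\sigma(w).$$
Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The classifier $\operatorname{sgn}(w^\top x)$ has error $\operatorname{err}(w)=\Phi(-z(w))$. The Bayes classifier $(\Sigma_1^{-1}\gamma,0)$ attains the largest value of $z$, namely $Z=(\gamma^\top\Sigma_1^{-1}\gamma)^{1/2}$. Inequalities between vectors are entrywise.

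**Self-training rules.** A *rule* is an odd measurable function $\psi$ of at most exponential growth that is nonnegative on $(0,\infty)$ and not almost everywhere zero. Its update direction is
$$g_\psi(w)=\mathbb E[\psi(w^\top x)\,x]=-\nabla L_\psi(w),\qquad\text{where } L_\psi(w)=\mathbb E\,\ell(w^\top x),\quad \ell'=-\psi .$$
The sign condition says that the loss does not increase with confidence. Rules include conditional entropy, hard pseudo-labels with the logistic, hinge or exponential loss, and sharpened soft labels. Any temperature and any confidence threshold are allowed. The function $L_\psi$ is smooth on $\{w\ne0\}$, since it is a Gaussian average.

**Runs.** A *run* from a source classifier $w^0$ is a sequence
$$w^{t+1}=R_{t+1}\,\frac{w^t+\eta_t g_{\psi_t}(w^t)}{\|w^t+\eta_t g_{\psi_t}(w^t)\|}.$$
The rules $\psi_t$, step sizes $\eta_t>0$ and radii $R_t>0$ are arbitrary, and may depend on the labeled target distribution. Suitable radii give unprojected gradient descent or weight decay.

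Let $\rho_t=\eta_t\|g_{\psi_t}(w^t)\|/\|w^t\|$ be the relative step length. A *$\rho$-run* is a run with $\rho_t\le\rho$ for all $t$ and $\sum_t\rho_t=\infty$. It takes small steps and does not stall. A fixed rule and radius with a small constant step size give a $\rho$-run, because $\|g_\psi\|$ is continuous and positive on the sphere.

**Entropy minimization.** Following [1], we use this name for the run with $\ell(u)=e^{-|u|}$, constant radius $R=\|w^0\|$ and constant step size $\eta$. We write $L$ for its loss.

## 3 Overview of Main Results

### 3.1 A target on which every rule fails

**Theorem 3.1 (Main result).** *For every $\kappa\ge4\cdot10^5$ there is a target with $d_1=O(\log^2\kappa)$, $d_2=1$, diagonal covariance $I\preceq\Sigma\preceq\kappa I$, mean $\gamma>0$ and Bayes error below $17/\sqrt\kappa$, such that the following hold.*

*(a) Let $w^0_1>0$ and $w_2^0\ne0$. There is $\rho>0$ such that every $\rho$-run from $w^0$ satisfies*
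$$w^t/\|w^t\|\to(0,\operatorname{sgn}w_2^0),\qquad\text{and hence}\qquad \operatorname{err}(w^t)\to\tfrac12 .$$

*(b) For every rule $\psi$ and every $R>0$, the only local minimizers of $L_\psi$ on the sphere $\|w\|=R$ are $(0,\pm R)$.*

For example, let the source domain have the same signal, but with $x_2\sim\mathcal N(y\xi,\Sigma_2)$ for a tiny $\xi\ne0$. Its Bayes classifier $(\Sigma_1^{-1}\gamma,\xi/\Sigma_2)$ is as close as we like to the target Bayes classifier, and part (a) applies to it. Part (b) covers any initialization and any optimizer that converges to a local minimum on a sphere.

### 3.2 A matching guarantee

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Take any target from Section 2, any $0<\varepsilon\le c/\sqrt\kappa$ and any $R\ge12\sqrt{\log(1/\varepsilon)}$. Suppose $\|w^0\|=R$, $\|w_1^0\|\ge R/2$ and $\operatorname{err}(w^0)\le\varepsilon$. For all sufficiently small $\eta$, entropy minimization drives $\|w_2^t\|$ to zero geometrically, and $\operatorname{err}(w^t)\le C\sqrt\kappa\,\varepsilon$ for all $t$.*

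The condition on $\|w_1^0\|$ is also assumed in [1]. We need no bound on $\Sigma_2$ or on the dimensions. Together, Theorems 3.1 and 3.2 show that the largest tolerable source error is $\Theta(\kappa^{-1/2})$. No choice of rules improves on the original algorithm by more than a constant factor.

**Comparison with [1].** There $R=1$, and the spectrum of $\Sigma_1$ lies in $[1/\beta,1/\alpha]$ with $\beta/\alpha=\kappa$. The hypotheses of [1, Theorem 3.1] imply $L(w^0)\le e^{-\kappa/4-4/\alpha}$ and $\sigma(w^0)^2\le1+1/\alpha$. For $z\ge0$, Jensen's inequality on the misclassified inputs gives $L\ge e^{-\sigma}\operatorname{err}$. Those hypotheses therefore force $\operatorname{err}(w^0)\le e^{1-\kappa/4}$.

**Special case: a scalar signal.** For $d_1=1$, the error allowed by [1, Theorem 3.2] tends to zero as the spurious variance grows. The true threshold is a constant.

**Theorem 3.3.** *Let $d_1=1$, $\Sigma_1=1$ and $\gamma>0$, and put $\bar z=z(w^0)$.*

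*(a) Suppose $\bar z>1$, and scale $w^0$ so that $(w_1^0)^2>6\bar z^2/(\bar z^2-1)$. For every $\Sigma_2$ and all sufficiently small $\eta$, entropy minimization converges geometrically to the Bayes classifier $(R,0)$.*

*(b) Suppose $0<\bar z<1$, $d_2=1$, $w_2^0\ne0$ and $\Sigma_2>1+\gamma^2/(1-\bar z^2)$. For every $\rho$, every $\rho$-run satisfies $w^t/\|w^t\|\to(0,\operatorname{sgn}w_2^0)$.*

The value $\bar z=1$ corresponds to accuracy $\Phi(1)\approx84.13\%$. It is the classical point at which the two-component Gaussian mixture $w^\top x$ becomes bimodal.

## 4 Overview of Analysis

Our lower bounds use only the following fact about rules.

**Lemma 4.1.** *Let $T\sim\mathcal N(\mu,\sigma^2)$ with $\mu=\mu(w)$ and $\sigma=\sigma(w)$. Put $A=\mathbb E\psi(T)$, $D=\mathbb E[T\psi(T)]$ and $B=(A\mu-D)/\sigma^2$. Then*
$$g_\psi(w)=A\,(\gamma,0)-B\,\Sigma w,\qquad w^\top g_\psi(w)=D>0 .$$
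*If $\mu=0$ then $A=0$. If $\mu>0$ then $A>0$ and*
$$B\mu\le A(z^2-1).\tag{4.1}$$

*Proof.* Since $\psi$ is odd, we may replace $x$ by $yx\sim\mathcal N((\gamma,0),\Sigma)$. With $T=w^\top(yx)$ we have $\mathbb E[yx\mid T]=(\gamma,0)+\Sigma w\,(T-\mu)/\sigma^2$, which gives the formula. Put $\pi_0=2\phi(z)/\sigma$. Folding the integrals onto $(0,\infty)$ gives
$$A=\pi_0\int_0^\infty\psi(u)\sinh\frac{zu}{\sigma}\,e^{-u^2/2\sigma^2}du,\qquad D=\pi_0\int_0^\infty u\psi(u)\cosh\frac{zu}{\sigma}\,e^{-u^2/2\sigma^2}du.\tag{4.2}$$
The claims about signs follow. For $\mu>0$, the inequality $\sinh s\le s\cosh s$ gives $D\ge A\sigma^2/\mu$, which is (4.1). ∎

**Where a run can rest.** The gradient step shrinks $w_2$ when $B>0$. By Lemma 4.1, a stationary point with $\mu>0$ and $B\ge0$ has its signal part proportional to a point of the *ridge path*
$$v_r=(I+r\Sigma_1)^{-1}\gamma,\qquad r\ge0 .$$
Write $\mu_r,\sigma_r,z_r$ for the values of $\mu,\sigma,z$ at $(v_r,0)$. At such a stationary point, (4.1) reads $r\mu_r\le z_r^2-1$. Hence no rule has one if
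$$z_r^2<1+r\mu_r\qquad\text{for all }r\ge0.\tag{4.3}$$

**The extremal target.** We want the largest $Z$ subject to (4.3). In terms of $P(r)=r\mu_r$, equality in (4.3) is the differential equation $rP'=P/(1+P)$. It is solved by the Lambert function $W$, defined by $We^W=r$. A known integral representation of $W$ shows that this solution comes from a continuous spectrum. Restricting that spectrum to $[1,\kappa]$ leaves $Z^2\ge W(\kappa)-O(1)$, so the Bayes error is $O((We^W)^{-1/2})=O(\kappa^{-1/2})$.

**Changing rules.** For fixed $A,B>0$, the constraint (4.1) defines a convex set of classifiers. Linearizing it gives one half-space for each point of the ridge path, and (4.3) ensures that no rule can leave that half-space. A continuity argument moves the iterates through the whole family. The last half-space contains only classifiers with $z<1$. There (4.1) forces $B<0$, and the spurious weight grows.

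**The upper bound.** For large $R$ we have $L\approx2\phi(z)/\sigma$. The loss can therefore fall while the error rises, but only if $\sigma$ grows, and $\sigma$ can grow by a factor of at most $O(\sqrt\kappa)$. This alone gives Theorem 3.2 up to a factor $\sqrt{\log\kappa}$. To remove that factor, we show that the loss must drop substantially whenever $\sigma$ grows from a value near its minimum.

## 5 Conclusion

For Gaussian classes, self-training removes spurious features from source error $c/\sqrt\kappa$, and no confidence-seeking loss does so in general from error $17/\sqrt\kappa$. A high source accuracy is therefore no guarantee unless it is compared with the conditioning of the features.

Our results concern population gradients. Theorem 3.1(a) describes the limit of a run, and does not cover early stopping, large steps, momentum or preconditioning. The lower bound applies to the log-concave model of [1], which contains our example. The matching upper bound is proved only for Gaussian classes, and the threshold for general log-concave classes may be smaller.

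## A Warmup: Single Steps and the Scalar Signal (Theorem 3.3)

### A.1 One step of a general rule

When $\mu>0$, put $a=\eta A/\mu$, $b=\eta B$ and $\delta=a+|b|$. By Lemma 4.1,
$$w+\eta g_\psi(w)=\big(w_1+a\mu\gamma-b\Sigma_1w_1,\ \ w_2-b\Sigma_2w_2\big),\qquad a>0,\quad b\le a(z^2-1).\tag{A.1}$$

**Lemma A.1.** *Whenever $\mu(w^t)>0$, the ratio $\delta_t/\rho_t$ lies between two positive constants that depend only on the target.*

*Proof.* From (A.1), $\rho_t\le a\|\gamma\|^2+|b|\,\|\Sigma\|$. Conversely, $\eta D/\sigma^2=az^2-b\ge a$. Hence $|b|\le az^2+(az^2-b)\le(Z^2+1)\eta D/\sigma^2$. Finally, $D\le\|w\|\,\|g_\psi\|$ gives $\eta D/\sigma^2\le\rho_t/\lambda_{\min}(\Sigma)$. ∎

**Lemma A.2 (Trap).** *Let $\Sigma_1$ be diagonal, $\gamma>0$ and $0<\bar z<1$. Put $\Lambda=\|\Sigma_1\|+\|\gamma\|^2/(1-\bar z^2)$, and suppose $d_2=1$ and $\Sigma_2>\Lambda$.*

*(i) If $w_1>0$ and $z(w)\le\bar z$, then $b<0$. The step (A.1) keeps $w_1>0$, multiplies $\mu$ by at most $1+|b|\Lambda$, and multiplies $w_2$ by $1+|b|\Sigma_2$.*

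*(ii) If a $\rho$-run has $w_1^t>0$ and $z(w^t)\le\bar z$ for all $t\ge t_0$, and $w_2^{t_0}\neq0$, then $w^t/\|w^t\|\to(0,\operatorname{sgn}w_2^{t_0})$.*

*Proof.* By (A.1), $b<0$ and $a\le|b|/(1-\bar z^2)$. Since $\gamma^\top\Sigma_1w_1\le\|\Sigma_1\|\mu$, part (i) follows.

In part (ii), Lemma A.1 and the bound on $a$ give $\sum_t|b_t|=\infty$. The product of the factors $(1+|b_t|\Sigma_2)/(1+|b_t|\Lambda)$ then diverges, so $|w_2^t|/\mu(w^t)\to\infty$. To finish, note that $\|w_1\|\le\mu/\min_i\gamma_i$. ∎

### A.2 One step of entropy minimization

**Lemma A.3.** *For $\ell(u)=e^{-|u|}$ and $z\ge0$, with $\pi_0=2\phi(z)/\sigma$,*
$$B=L-\pi_0\ge\frac{\pi_0}{\sigma^2}\Big(z^2-1-\frac{6z^2}{\sigma^2}\Big).$$
*If also $z\le\sigma/2$, then $L\le\frac43\pi_0$, $A\le\frac43\pi_0z/\sigma$ and $D\le3\pi_0$. For fixed $\sigma$, $L$ is nonincreasing in $z\ge0$.*

*Proof.* Here $\psi(u)=\operatorname{sgn}(u)e^{-|u|}$, which jumps by $2$ at zero. Integrating $B=-\mathbb E[\psi(T)(T-\mu)]/\sigma^2$ by parts gives $B=L-\pi_0$. Next,
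$$L=\pi_0\int_0^\infty e^{-u}\cosh\frac{zu}\sigma\,e^{-u^2/2\sigma^2}du\ \ge\ \pi_0\int_0^\infty e^{-u}\Big(1+\frac{z^2u^2}{2\sigma^2}\Big)\Big(1-\frac{u^2}{2\sigma^2}\Big)du,$$
which gives the lower bound.

For the upper bounds, drop the factor $e^{-u^2/2\sigma^2}$ here and in (4.2). With $s=z/\sigma\le\frac12$, the integrals for $L$, $A$ and $D$ become $1/(1-s^2)$, $s/(1-s^2)$ and $(1+s^2)/(1-s^2)^2$. Lastly, $\partial L/\partial\mu=-A\le0$. ∎

**Lemma A.4.** *If $B>0$ and $\eta B\|\Sigma_2\|\le1$, a step of entropy minimization multiplies $\|w_2\|$ by at most $1-\eta B\lambda_{\min}(\Sigma_2)$. It does not increase $w_2^\top\Sigma_2w_2$ and does not decrease $\|w_1\|$.*

*Proof.* Since $w^\top g_\psi>0$, normalization multiplies by a factor below $1$. So the new $w_2$ is a shrunken copy of $(I-\eta B\Sigma_2)w_2$. The claim about $w_1$ follows from $\|w\|=R$. ∎

### A.3 Proof of Theorem 3.3

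For $w_1>0$ we have $\sigma\ge w_1$ and $z=\gamma\,(1+w_2^\top\Sigma_2w_2/w_1^2)^{-1/2}$.

(a) Consider the compact set $\{\|w\|=R,\ w_1\ge w_1^0,\ z\ge\bar z\}$. On it, $z^2(1-6/\sigma^2)>1$, so by Lemma A.3, $B$ is bounded below by a positive constant. For small $\eta$, a step keeps $w_1$ positive. Lemma A.4 then shows that the set is invariant and that $w_2^t\to0$ geometrically.

(b) While $z\le\bar z$, Lemma A.2(i) shows that $w_1$ stays positive and $|w_2|/w_1$ increases, so $z$ decreases. Thus $z\le\bar z$ forever, and Lemma A.2(ii) applies. ∎

## B Missing Proofs for Theorem 3.1

### B.1 Proof overview

Write $d=d_1$ and $\Sigma_1=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1<\dots<\lambda_d$. In this section, subscripts on $\mu,\sigma,z$ refer to the ridge path. The first lemma builds the target. The second shows that (4.3) forces every $\rho$-run down to low accuracy.

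**Lemma B.1.** *For $\kappa\ge4\cdot10^5$ there are $1\le\lambda_1<\dots<\lambda_d=\kappa/2$ and $\gamma>0$, with $d=O(\log^2\kappa)$, such that (4.3) holds and*
$$z_0\le\tfrac23,\qquad \|\gamma\|^2\le\kappa/8,\qquad \Phi(-Z)<17/\sqrt\kappa .$$

**Lemma B.2.** *Suppose $\gamma>0$ and (4.3) holds, and let $\Sigma_2$ be arbitrary. For every $w^0$ with $w_1^0>0$ there is $\rho>0$ with the following property. Every $\rho$-run from $w^0$ has $w_1^t>0$ for all $t$, and $z(w^t)<2z_0/(1+z_0)$ for all large $t$.*

### B.2 Proof of Lemma B.1

We use one external result. By [12, Theorem 2.1], there is a bounded nonnegative function $q$ on $(0,e)$ such that
$$\frac{W(r)}r=\int_0^e\frac{q(u)}{1+ru}\,du\qquad(r>0).$$
Let $d\nu=q(u)\,du/u$ and $k=ru/(1+ru)$, so that $W(r)=\int k\,d\nu$. The expansion $W(r)=r-r^2+O(r^3)$ gives $\int u\,d\nu=\int u^2d\nu=1$.

For a measure $m$ in the variable $u$, define the following functions of $r>0$:
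$$P=\int k\,dm,\qquad Q=\int k^2dm,\qquad N=P-Q=\int k(1-k)\,dm,\qquad J=\frac{PN}{Q}.$$
Since $r\,\partial_rk=k(1-k)$, the measure $\nu$ has $P=W$, $N=rW'=W/(1+W)$ and $Q=W^2/(1+W)$. So it has $J\equiv1$. We modify $\nu$ in three steps.

**Step 1: add an atom of mass $1/8$ at $u=8$.** With $k_8=8r/(1+8r)$, expanding the products gives
$$PN-Q=\frac{k_8}8\left[\frac{1+W+k_8/8}{1+8r}-\frac1{1+W}\right].$$
From $r=We^W\ge W+W^2$ we get $(1+W)^2\le1+2r$ and $(1+W)k_8/8\le r$. So $(1+W)(1+W+k_8/8)\le1+3r<1+8r$, and $J<1$ for all $r>0$. Moreover,
$$J(0+)=\frac{(\int u\,dm)^2}{\int u^2\,dm}=\frac49 .$$

**Step 2: delete the mass below $u_*=16/\kappa$.** This does not increase $N$. The ratio $Q/P$ is the average of the increasing function $k$ under the weight $k\,dm$, so it does not decrease. Hence $J$ does not increase.

**Step 3: discretize.** Let $W_*=W(\kappa/16)$, which is at least $8$ because $8e^8<25000$. Put $h=1/W_*$. Round each $u\in[u_*,e)$ up to the grid $\{u_*e^{jh}:j\ge0\}$, and leave the atom at $8$ in place. This multiplies each of $P$ and $N$ by at most $e^h$, and does not decrease $Q$. Then multiply all masses by $e^{-2h}$. Overall, $J$ does not increase.

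The result has masses $m_i>0$ at points $u_*\le u_1<\dots<u_d=8$, where $d=O(\log^2\kappa)$. Set
$$\lambda_i=u_i/u_*,\qquad \gamma_i=\sqrt{\lambda_im_i}.$$
Evaluate $P,Q,J$ at $r/u_*$. Then $r\mu_r=P$ and $r^2\sigma_r^2=Q$, so
$$z_r^2=P^2/Q=r\mu_r+J .$$
This proves (4.3) for $r>0$. Letting $r\to0$ gives $z_0\le2/3$, which covers $r=0$. Also, $\|\gamma\|^2=\sum_iu_im_i/u_*\le2/u_*=\kappa/8$.

It remains to bound $Z^2=\sum_im_i$. Take $r=1/u_*$. For $u<u_*$ we have $k\le2k(1-k)$, so
$$W_*=\int k\,d\nu\le\nu([u_*,e))+2\int k(1-k)\,d\nu\le\nu([u_*,e))+2 .$$
Therefore $Z^2\ge(1-2h)(W_*-2)\ge W_*-4\ge W_*/2$, and
$$\Phi(-Z)\le\frac{\phi(Z)}Z\le\frac{e^2}{\sqrt{\pi W_*e^{W_*}}}=\frac{4e^2}{\sqrt{\pi\kappa}}<\frac{17}{\sqrt\kappa}.\qquad∎$$

### B.3 Proof of Lemma B.2

**Step 1: a compact state space.** Let $\mathcal S=\{p\ge0:\gamma^\top p=1\}$ and $s(p)=(p^\top\Sigma_1p)^{1/2}$, so that $s\ge1/Z$ on $\mathcal S$. Call $(a,b)$ *admissible at $p$* if
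$$a\ge0\qquad\text{and}\qquad b\le a\,(s(p)^{-2}-1).$$
By Lemma A.1 we can choose $\rho$ so that $|b_t|\lambda_d\le1/2$ at every step. Then (A.1) keeps $w_1^t>0$, so $p^t=w_1^t/\mu(w^t)$ lies in $\mathcal S$. Since $z(w^t)\le1/s(p^t)$, the pair $(a_t,b_t)$ is admissible at $p^t$. The update is
$$p^+=\frac{p+V}{1+\gamma^\top V},\qquad V=a\gamma-b\Sigma_1p .$$

Let $c_0=\min\{p_d^0,\ \gamma_d/(\|\gamma\|^2+Z^2\lambda_d)\}>0$ and $K=\{p\in\mathcal S:p_d\ge c_0\}$. We claim that $K$ is invariant. For $p\in K$ we have $(p+V)_d\ge(1-b\lambda_d)c_0+a\gamma_d$. Since $0\le\lambda_d-\gamma^\top\Sigma_1p\le\lambda_d$ and $b\le aZ^2$,
$$1+\gamma^\top V=(1-b\lambda_d)+a\|\gamma\|^2+b(\lambda_d-\gamma^\top\Sigma_1p)\le(1-b\lambda_d)+a(\|\gamma\|^2+Z^2\lambda_d).$$
Dividing gives $p_d^+\ge c_0$.

**Step 2: the half-spaces.** For $r\ge0$ put
$$\theta_r=(1+r\mu_r)^{-1/2},\qquad \zeta_r=\tfrac12\big(\theta_r^3+1/z_r\big).$$
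Condition (4.3) says that $1/z_r>\theta_r$. Define linear functionals
$$n_r(p)=\frac{v_r^\top\Sigma_1p}{\sigma_r}-\zeta_r\gamma^\top p,\qquad f_r(p)=n_r\big((I+r\Sigma_1)^{-1}p\big).$$
They depend continuously on $r$. We need three properties.

First, by Cauchy–Schwarz, for $p\in\mathcal S$,
$$n_r(p)\le s(p)-\zeta_r< s(p)-\tfrac12(\theta_r+\theta_r^3).\tag{B.1}$$
Second,
$$f_r(\gamma)=\sigma_r-\zeta_r\mu_r=\tfrac12\mu_r(1/z_r-\theta_r^3)>\tfrac12\mu_r(\theta_r-\theta_r^3)\ge0.\tag{B.2}$$
Third, $f_r(p)=\sum_{i=1}^dc_ip_i$ with
$$c_i=\frac{\gamma_i}{1+r\lambda_i}\left[\frac{\lambda_i}{\sigma_r(1+r\lambda_i)}-\zeta_r\right].$$
The bracket increases with $i$, so (B.2) implies $c_d>0$.

As $r\to\infty$, we have $r\sigma_r\to Z$, $z_r\to Z$ and $\theta_r\to(1+Z^2)^{-1/2}$. Each bracket therefore tends to $\frac12\big(1/Z-(1+Z^2)^{-3/2}\big)>0$. Fix $\bar r$ so large that $f_{\bar r}>0$ on $\mathcal S$.

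**Step 3: one-way crossing.** We claim that if $p\in K$, $f_r(p)=0$, and $(a,b)\ne(0,0)$ is admissible at $p$, then $f_r(V)>0$.

*Case $b\le0$.* Since $c_dp_d>0$ and $f_r(p)=0$, some $c_j$ is negative. Take the largest such $j$. Then
$$f_r(\Sigma_1p)=\sum_i(\lambda_i-\lambda_j)c_ip_i>0,$$
because all terms are nonnegative and the last one is positive. With (B.2), this gives $f_r(V)=af_r(\gamma)+|b|f_r(\Sigma_1p)>0$.

*Case $b>0$.* Write $s=s(p)$. Admissibility gives $a>0$, $s<1$ and $a/b\ge H(s)$, where $H(s)=s^2/(1-s^2)$. If $r=0$, then (B.1) would give $f_0(p)<s-1<0$. So $r>0$ and $\theta=\theta_r<1$.

The function $H$ is convex on $(0,1)$, with $H'(\theta)=2\theta/(1-\theta^2)^2$. Its tangent at $\theta$ and (B.1) give
$$\frac ab\ge H(\theta)+H'(\theta)(s-\theta)=H'(\theta)\Big(s-\frac{\theta+\theta^3}2\Big)\ge H'(\theta)\,n_r(p).$$
By definition, $n_r(p)=f_r(p)+rf_r(\Sigma_1p)=rf_r(\Sigma_1p)$. Using $r\mu_r=(1-\theta^2)/\theta^2$ and then (B.2), we obtain
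$$bf_r(\Sigma_1p)\le\frac{a(1-\theta^2)^2}{2r\theta}=\frac a2\,\mu_r(\theta-\theta^3)<af_r(\gamma).$$
This proves the claim.

**Step 4: moving through the family.** We have
$$f_r(p^+)-f_r(p)=\frac{f_r(V)-f_r(p)\,\gamma^\top V}{1+\gamma^\top V}.\tag{B.3}$$
Consider all $(r,p,a,b)$ with $r\in[0,\bar r]$, $p\in K$, $(a,b)$ admissible at $p$, and $a+|b|=1$. This set is compact. The numerator in (B.3) is continuous on it, and is positive wherever $f_r(p)=0$. So there is $\iota>0$ such that the numerator is at least $\iota$ wherever $|f_r(p)|\le\iota$.

The numerator is homogeneous of degree one in $(a,b)$. By Lemma A.1 we can decrease $\rho$ so that, at every step and for every $r\in[0,\bar r]$, we have $|\gamma^\top V|\le1/2$ and the following:

- $f_r(p^t)$ changes by at most $\iota$;
- if $|f_r(p^t)|\le\iota$, then it increases by at least $\iota\delta_t/2$.

Also $\sum_t\delta_t=\infty$. Hence, if $f_r(p^t)\ge-\iota$ at some time, then $f_r(p^t)$ eventually becomes positive and stays positive.

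Choose $\bar r=r_1>\dots>r_n=0$ with $|f_{r_j}-f_{r_{j+1}}|\le\iota$ on $\mathcal S$. We know that $f_{r_1}(p^t)>0$ for all $t$. By induction on $j$, each $f_{r_j}(p^t)$ is positive for all large $t$. For $r=0$, (B.1) then gives $s(p^t)>\zeta_0=(1+1/z_0)/2$. Since $z(w^t)\le1/s(p^t)$, the lemma follows. ∎

### B.4 Proof of Theorem 3.1

Take the signal from Lemma B.1 and set $\Sigma_2=\kappa$. We have $2z_0/(1+z_0)\le4/5$. Lemma A.2 applies with $\bar z=4/5$, because
$$\Lambda\le\frac\kappa2+\frac{25}9\cdot\frac\kappa8=\frac{61}{72}\kappa<\Sigma_2 .$$

(a) Take $\rho$ as in Lemma B.2, and small enough that $|b_t|\kappa\le1/2$. Then $w_2^t$ is never zero and keeps its sign. Lemma B.2 gives $w_1^t>0$ and $z(w^t)<4/5$ for all large $t$. Lemma A.2(ii) completes the proof.

(b) Let $w$ be a local minimizer. Since $L_\psi$ is even, we may assume $\mu\ge0$. Stationarity means $g_\psi(w)=(D/R^2)w$. With $r=BR^2/D$, this reads
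$$(I+r\Sigma)w=(AR^2/D)\,(\gamma,0).\tag{B.4}$$

We claim that $1+r\kappa\ge0$. If $w_2\ne0$, then (B.4) gives equality. If $w_2=0$, we use $\partial L_\psi/\partial w_2=B\kappa w_2$ to expand along a great circle:
$$L_\psi(w_1\cos\omega,\,R\sin\omega)=L_\psi(w)+\tfrac12\omega^2D(1+r\kappa)+o(\omega^2).$$
Local minimality gives the claim. Since $\lambda_i<\kappa$, it follows that $1+r\lambda_i>0$ for all $i$.

Suppose $\mu>0$. Then $A>0$, and (B.4) gives $w_1>0$. For any $\rho>0$, the constant sequence $w^t=w$ is a $\rho$-run when $\eta$ is small. Lemma B.2 therefore gives $z(w)<4/5$. By Lemma A.2(i), $b<0$ and the step (A.1) multiplies $\mu$ by at most $1+|b|\Lambda$. But by stationarity, this factor equals
$$1+\eta D/R^2=1+|b|/|r|\ge1+|b|\kappa,$$
which is a contradiction.

So $\mu=0$ and $A=0$, and (B.4) gives $w_1=0$. Both points $(0,\pm R)$ are minimizers, since $L_\psi$ is even and attains its minimum on the sphere. ∎

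## C Missing Proofs for Theorem 3.2

In this section $\ell(u)=e^{-|u|}$, and subscripts on $z,\sigma,L,G$ denote time. Here $G=g_\psi(w)-(D/R^2)w$ is the component of the update tangent to the sphere.

### C.1 A two-point inequality

**Lemma C.1.** *Let $\|w\|=\|w'\|=R$, and let primes denote values at $w'$. If $2\le z\le\sigma/2$, then*
$$\frac{z^2}8\Big\|\Sigma^{1/2}\Big(\frac w\sigma-\frac{w'}{\sigma'}\Big)\Big\|^2\le\frac\sigma{\sigma'}\Big(\frac{\|G\|}L\|w'-w\|+3\Big)+2z|z'-z|.$$

*Proof.* Let $\chi=1-w^\top\Sigma w'/(\sigma\sigma')$, which is half the squared norm on the left. We have $G\perp w$, $w^\top w'\le R^2$ and $Az-B\sigma=D/\sigma>0$. Therefore
$$G^\top(w'-w)\ge Az'\sigma'-B\sigma\sigma'(1-\chi)-D\ge A\sigma'(z'-z)+B\sigma\sigma'\chi-D .$$
Lemma A.3 gives $B\sigma^2\ge\pi_0(z^2-\frac52)\ge\frac38\pi_0z^2$ and $\pi_0\le L\le\frac43\pi_0$. Hence $B\sigma^2\ge Lz^2/4$, $A\sigma\le2Lz$ and $D\le3L$. Multiply the display by $\sigma/(\sigma'L)$ and substitute these bounds. ∎

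### C.2 Invariants

Define $\bar z$ by $\Phi(-\bar z)=\varepsilon$. For small $c$ we have $\bar z\ge4$. Since $\varepsilon\le e^{-\bar z^2/2}$, we also have $R\ge8\bar z$. We use the standard bounds $\phi(u)/(2u)\le\Phi(-u)\le\phi(u)/u$ for $u\ge1$.

Take $\eta$ so small that, everywhere on the sphere, $\eta|B|\,\|\Sigma_2\|\le1$, a step changes $z$ by at most $1$ and $\sigma$ by a factor of at most $2$, and
$$L_t-L_{t+1}\ge\tfrac12\|G_t\|\,\|w^{t+1}-w^t\|.\tag{C.1}$$
To justify (C.1), note that $w+\eta g_\psi$ is a positive multiple of $w+\eta'G$ for some $0<\eta'\le\eta$. The step therefore has length at most $\eta'\|G\|$, and equals $\eta'G+O(\eta'^2\|G\|^2)$. By smoothness, the loss falls by $\eta'\|G\|^2(1-O(\eta))$, uniformly on the sphere.

Let $\tau\le\infty$ be the first time with $z_t<2$. By Lemma A.3, $B>0$ when $z\ge2$ and $\sigma\ge4$. Since $\sigma\ge\|w_1\|$, induction with Lemma A.4 shows that for all finite $t\le\tau$,
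$$z_t\ge1,\qquad \sigma_t\ge\|w_1^t\|\ge R/2\ge4\bar z,\qquad \sigma_t^2\le\kappa R^2+\sigma_0^2.\tag{C.2}$$
For these $t$, Lemma A.3 also gives
$$\frac{\phi(z_t)}{\sigma_t}\le L_t\le\frac{3\phi(u)}{\sigma_t}\qquad\text{whenever }0\le u\le\min(z_t,2\bar z).\tag{C.3}$$
In particular, $L_t\le L_0\le\bar L:=3\phi(\bar z)/\sigma_0$.

**Lemma C.2.** *Suppose $m\le\tau$ is the first time with $\sigma_m>16\sigma_0$. Then $L_m\le C_1\varepsilon/R$ for a universal constant $C_1$.*

*Proof.* Put $\Delta=\log(\bar L/L_m)\ge0$ and $M=\bar zR/\sigma_0\le2\bar z$. Then
$$L_m=\frac{3\phi(\bar z)}{\bar zR}\,Me^{-\Delta}\le\frac{6\varepsilon}R\,Me^{-\Delta}.$$
If $e^\Delta>M$ we are done. So assume $\Delta\le\log M$. It suffices to bound $M$ by a universal constant.

Let $k$ be the last time before $m$ with $\sigma_k\le\sigma_0$. For $k\le t\le m$ we have $\sigma_0/2\le\sigma_t\le32\sigma_0$. We first show that $z_t$ is nearly constant on this interval.

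The lower bound in (C.3) gives $\phi(z_t)\le96\phi(\bar z)$, so $z_t^2\ge\bar z^2-10\ge\bar z^2/4$. The upper bound with $u=\min(z_t,2\bar z)$ gives $\bar Le^{-\Delta}\le L_t\le6\phi(u)/\sigma_0$. Hence
$$u^2\le\bar z^2+2\Delta+2\log2\le\bar z^2+2\log(4\bar z)<4\bar z^2,$$
and so $u=z_t$. Consequently, for $i,j\in[k,m]$,
$$2\le\bar z/2\le z_j\le\sigma_j/2,\qquad z_j|z_i-z_j|\le|z_i^2-z_j^2|\le2\Delta+12 .$$

Choose $j\in[k,m]$ to minimize $\|G_j\|/L_j$. By (C.1), every $i\in[k,m]$ satisfies
$$\frac{\|G_j\|}{L_j}\|w^i-w^j\|\le\sum_{t=k}^{m-1}\frac{\|G_t\|}{L_t}\|w^{t+1}-w^t\|\le2\log\frac{L_k}{L_m}\le2\Delta .$$

Take $i=m$ if $\sigma_j\le4\sigma_0$, and $i=k$ otherwise. In both cases the smaller of $\sigma_i$ and $\sigma_j$, call it $\sigma_-$, is at most $4\sigma_0$, and the larger is at least $4\sigma_-$. Since $\Sigma_1\succeq I$ and $R/2\le\|w_1^t\|\le R$,
$$\Big\|\Sigma^{1/2}\Big(\frac{w^j}{\sigma_j}-\frac{w^i}{\sigma_i}\Big)\Big\|\ge\frac R{2\sigma_-}-\frac R{4\sigma_-}\ge\frac R{16\sigma_0}.$$
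Apply Lemma C.1 with $w=w^j$ and $w'=w^i$, using $\sigma_j/\sigma_i\le64$:
$$\frac{M^2}{8192}\le64(2\Delta+3)+4\Delta+24\le132\log M+216 .$$
This bounds $M$ by a universal constant. ∎

### C.3 Proof of Theorem 3.2

Let $t\le\tau$ be finite. Suppose first that $\sigma_t\le16\sigma_0$. Then (C.3) gives $\phi(z_t)\le48\phi(\bar z)$, so $z_t\ge\bar z/2$ and
$$\operatorname{err}(w^t)\le\phi(z_t)/z_t\le96\,\phi(\bar z)/\bar z\le192\,\varepsilon .$$

Otherwise, the time $m$ of Lemma C.2 exists and $m\le t$. By (C.2), $255\sigma_0^2\le\kappa R^2$, so $\sigma_t\le2R\sqrt\kappa$. Then (C.3) and Lemma C.2 give
$$\operatorname{err}(w^t)\le\phi(z_t)\le\sigma_tL_m\le2C_1\sqrt\kappa\,\varepsilon .$$

For small enough $c$, both bounds are below $\Phi(-2)$. Hence $\tau=\infty$, and the error bound holds for all $t$. The iterates stay in the compact set $\{\|w\|=R,\ \|w_1\|\ge R/2,\ z\ge2\}$, on which $B$ is bounded below by a positive constant. Lemma A.4 then shows that $\|w_2^t\|\to0$ geometrically. ∎
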